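# A Short Convergence Proof for the Inexact Dual Fast Gradient-Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers the inexact dual fast gradient-projection method of Li, Wu, Wu, Long and Wang for separable strongly convex problems with linear coupled constraints. Assuming that a Lagrange multiplier exists, we give a short proof of their estimates for dual suboptimality, constraint violation and primal suboptimality, with smaller error terms. A midpoint comparison accounts for the inexact inner solutions. Two telescoping sums and one completion of a square then give all the estimates. The proof uses no derivative of the objective or of the dual function, and no earlier convergence result. It also corrects their bound on the distance to the minimizer.

**Keywords** Strongly convex optimization · Dual decomposition · Inexact fast gradient method · Primal recovery

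**Mathematics Subject Classification** 90C25 · 90C46

## 1 Introduction

Dual decomposition turns a separable problem with coupled constraints into independent inner subproblems, coordinated by a multiplier. For strongly convex objectives, the multiplier can be updated by a fast gradient method. Li et al. [1] analyzed such a method under Slater's condition, allowing a total inner error $\delta/2$ at each iteration. Their main result, stated as Theorems 3.1–3.3 and Corollary 3.1 of [1], concerns the $k$th multiplier and a weighted average of the inner solutions. It bounds dual and primal suboptimality from above by $\mathcal O(k^{-2}+k\delta)$, and the constraint violation by $\mathcal O(k^{-2}+\sqrt{\delta/k})$.

Related estimates appear in [2] for exact inner solutions and in [3–5] for inexact ones. The inexact analyses in [1,3–5] have four stages. First, the dual function is shown to have a Lipschitz gradient, as in [6]. Second, approximate inner solutions are shown to form an inexact oracle in the sense of [7]. Third, a convergence inequality for fast gradient methods is invoked [7,8], which holds at an arbitrary test multiplier and retains all past linearizations. Finally, this inequality is converted into primal estimates.

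We work directly with the Lagrangian. The first two stages are replaced by the observation that an approximate minimizer is almost as good as the midpoint between itself and any other point. The third is replaced by a weighted difference of two scalar inequalities, involving neither a test multiplier nor an optimal solution. The optimal multiplier enters only at the end, where it completes a square.

The closest argument known to us is the drift-plus-penalty analysis of Yu and Neely [9] for the unaccelerated dual gradient method, which gives the rate $\mathcal O(1/k)$. They also avoid the descent lemma, use complementarity in the projection, and telescope the squared norm of the multiplier. We carry this approach over to the accelerated inexact method. The weights and the auxiliary sequence are the usual ones from Nesterov [10] and Beck and Teboulle [11], and the sum of constraint residuals is that of [1, Proposition 3.1]. Gutman and Peña [12] prove a counterpart of our inequality (11) for exact gradients, using convex conjugates and a sufficient-decrease condition. The midpoint comparison is the classical device for showing that minimizing sequences of strongly convex functions are Cauchy. Our contribution is the short, complete proof obtained by combining these ideas.

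## 2 Problem Statement and Duality

All norms are Euclidean norms or the induced matrix norms. Inequalities between vectors are understood componentwise, and $[y]_+$ is the componentwise positive part of $y$. A function $f$ is $\sigma$-strongly convex if, for all $x,y$ and $\tau\in[0,1]$,

$$f((1-\tau)x+\tau y)\le(1-\tau)f(x)+\tau f(y)-\frac{\sigma}{2}\tau(1-\tau)\|x-y\|^2. \tag{1}$$

For differentiable $f$, this is equivalent to the definition in [1].

### 2.1 The Separable Problem

Let $X_i\subset\mathbb R^{n_i}$ be nonempty closed convex sets, $g_i:\mathbb R^{n_i}\to\mathbb R$, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. We consider

$$g^*:=\min_{x\in X}\ g(x):=\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i\le b, \tag{2}$$

where $X:=\prod_{i=1}^N X_i$. We take $A\neq0$, so that the stepsize below is defined.

### 2.2 The Lagrangian Dual

For $\lambda\in\mathbb R^m$, put

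$$\mathcal L(x;\lambda):=g(x)+\langle\lambda,Ax-b\rangle,\qquad d(\lambda):=\inf_{x\in X}\mathcal L(x;\lambda).$$

Evaluating $\mathcal L$ at feasible points gives weak duality: $d(\lambda)\le g^*$ for $\lambda\ge0$.

**Assumption 1** Each $g_i$ is $\sigma_i$-strongly convex with $\sigma_i>0$. Problem (2) has a solution $x^*$, and there is a $\lambda^*\ge0$ with $d(\lambda^*)=g^*$.

The hypotheses of [1] imply Assumption 1, with $\lambda^*$ any dual optimal solution. Indeed, a convex program with affine constraints, a finite optimal value and a feasible point in the relative interior of $X$ has such a multiplier [13, Theorem 28.2]. We write

$$L:=\sum_{i=1}^N\frac{\|A_i\|^2}{\sigma_i},\qquad\sigma:=\min_i\sigma_i.$$

The constant $L$ is called $L_d$ in [1]. By strong convexity, $d$ is finite on all of $\mathbb R^m$.

Since $\mathcal L(x^*;\lambda^*)\le g^*=d(\lambda^*)$, the point $x^*$ minimizes $\mathcal L(\cdot\,;\lambda^*)$ over $X$, with value $g^*$. Applying (1) on the segment from $x^*$ to $x$, dividing by $\tau$ and letting $\tau\downarrow0$ gives

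$$\mathcal L(x;\lambda^*)\ge g^*+\frac\sigma2\|x-x^*\|^2,\qquad x\in X. \tag{3}$$

## 3 The Inexact Dual Fast Gradient-Projection Method

### 3.1 The Algorithm

Fix inner accuracies $\delta_i\ge0$ and let $\delta:=\sum_i\delta_i$. The following is the algorithm of [1], with its parameter $\theta^k$ written as $1/t_k$.

**Algorithm IDFGP**

**Initialization:** Choose $\lambda^0\ge0$, and set $\mu^0=\lambda^0$, $t_0=1$.

**Iteration:** For $k\ge0$:

*Step 1* For each $i$, find $\tilde x_i^k\in X_i$ minimizing $g_i(x_i)+\langle\mu^k,A_ix_i\rangle$ over $X_i$ to within $\delta_i/2$.

*Step 2* $\lambda^{k+1}=\big[\mu^k+\frac1{2L}(A\tilde x^k-b)\big]_+$.

*Step 3* $t_{k+1}=\frac12+\sqrt{\frac14+t_k^2}$ and $\mu^{k+1}=\lambda^{k+1}+\frac{t_k-1}{t_{k+1}}(\lambda^{k+1}-\lambda^k)$.

Step 1 guarantees $\mathcal L(\tilde x^k;\mu^k)\le d(\mu^k)+\delta/2$. Step 3 gives $t_{k+1}\ge t_k+\frac12$ and, with the convention $t_{-1}:=0$,

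$$t_k^2-t_k=t_{k-1}^2,\qquad\sum_{l=0}^kt_l=t_k^2,\qquad t_k\ge\frac{k+2}2. \tag{4}$$

The primal output is the weighted average $\bar x^k:=t_k^{-2}\sum_{l=0}^kt_l\tilde x^l\in X$.

### 3.2 Convergence Analysis

Define

$$s^k:=\lambda^{k+1}-\mu^k,\qquad\nu^k:=t_k\mu^k-(t_k-1)\lambda^k.$$

Step 3 says that $\nu^{k+1}=t_k\lambda^{k+1}-(t_k-1)\lambda^k$. Therefore

$$\nu^0=\lambda^0,\qquad\nu^{k+1}=\nu^k+t_ks^k. \tag{5}$$

We first bound the residual and the cost of a single inner solution.

**Lemma 3.1** *Under Assumption 1, the iterates of Algorithm IDFGP satisfy, for all $k\ge0$,*

$$A\tilde x^k-b\le2Ls^k, \tag{6}$$

$$d(\lambda^{k+1})\ge g(\tilde x^k)+2L\langle\mu^k,s^k\rangle+L\|s^k\|^2-\delta. \tag{7}$$

*Proof* Step 2 gives (6), with equality in each coordinate where $\lambda^{k+1}$ is nonzero. Hence

$$\mathcal L(\tilde x^k;\lambda^{k+1})=g(\tilde x^k)+2L\langle\mu^k+s^k,s^k\rangle. \tag{8}$$

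Let $x\in X$ and $u:=x-\tilde x^k$. The midpoint of $x$ and $\tilde x^k$ lies in $X$, so Step 1 and (1) give

$$\mathcal L(\tilde x^k;\mu^k)-\frac\delta2\le\mathcal L\Big(\frac{x+\tilde x^k}2;\mu^k\Big)\le\frac{\mathcal L(x;\mu^k)+\mathcal L(\tilde x^k;\mu^k)}2-\sum_{i=1}^N\frac{\sigma_i}8\|u_i\|^2.$$

Multiply by 2, rearrange, and add $\langle s^k,Au\rangle$ to both sides:

$$\mathcal L(x;\lambda^{k+1})-\mathcal L(\tilde x^k;\lambda^{k+1})\ge\sum_{i=1}^N\Big(\frac{\sigma_i}4\|u_i\|^2+\langle A_i^Ts^k,u_i\rangle\Big)-\delta\ge-L\|s^k\|^2-\delta.$$

The last step holds because the $i$th summand is at least $-\|A_i^Ts^k\|^2/\sigma_i$. Taking the infimum over $x\in X$ and using (8) proves (7). □

With the weights $t_k$, these bounds pass to the averaged point.

**Proposition 3.1** *Under Assumption 1, for all $k\ge0$ and with $a_k:=L/t_k^2$,*

$$A\bar x^k-b\le2a_k(\nu^{k+1}-\lambda^0), \tag{9}$$

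$$t_k^2d(\lambda^{k+1})-t_{k-1}^2d(\lambda^k)\ge t_kg(\tilde x^k)+L\big(\|\nu^{k+1}\|^2-\|\nu^k\|^2\big)-t_k^2\delta, \tag{10}$$

*and consequently*

$$g(\bar x^k)-d(\lambda^{k+1})\le a_k\big(\|\lambda^0\|^2-\|\nu^{k+1}\|^2\big)+(k+1)\delta. \tag{11}$$

*Proof* By (5) and (6), $t_l(A\tilde x^l-b)\le2L(\nu^{l+1}-\nu^l)$. Summing over $l=0,\dots,k$ and dividing by $t_k^2$ gives (9).

Since $\lambda^k\ge0$, inequality (6) also gives

$$d(\lambda^k)\le\mathcal L(\tilde x^k;\lambda^k)\le g(\tilde x^k)+2L\langle\lambda^k,s^k\rangle.$$

Multiply this by $t_k^2-t_k=t_{k-1}^2\ge0$ and subtract it from $t_k^2$ times (7):

$$t_k^2d(\lambda^{k+1})-t_{k-1}^2d(\lambda^k)\ge t_kg(\tilde x^k)+2L\langle\nu^k,t_ks^k\rangle+L\|t_ks^k\|^2-t_k^2\delta.$$

By (5), this is (10). Now sum (10) over the iterations $0,\dots,k$ and divide by $t_k^2$. Convexity of $g$ and $\sum_{l=0}^kt_l^2\le(k+1)t_k^2$ yield (11). □

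The main result follows by completing a square.

**Theorem 3.1** *Let Assumption 1 hold, and put $D:=\|\lambda^*-\lambda^0\|$. For all $k\ge0$, the iterates of Algorithm IDFGP satisfy*

$$0\le g^*-d(\lambda^{k+1})\le\frac{4LD^2}{(k+2)^2}+(k+1)\delta, \tag{12}$$

$$\big\|[A\bar x^k-b]_+\big\|\le e_k:=\frac{16LD}{(k+2)^2}+4\sqrt{\frac{L\delta}{k+2}}, \tag{13}$$

$$-\|\lambda^*\|e_k\le g(\bar x^k)-g^*\le\frac{4L\|\lambda^0\|^2}{(k+2)^2}+(k+1)\delta, \tag{14}$$

$$\frac\sigma2\|\bar x^k-x^*\|^2\le\frac{4LD^2}{(k+2)^2}+(k+1)\delta. \tag{15}$$

*Proof* Take the inner product of (9) with $\lambda^*\ge0$ and add it to (11):

$$\mathcal L(\bar x^k;\lambda^*)-d(\lambda^{k+1})\le a_k\big(D^2-\|\nu^{k+1}-\lambda^*\|^2\big)+(k+1)\delta.$$

By (3), it follows that

$$\big(g^*-d(\lambda^{k+1})\big)+\frac\sigma2\|\bar x^k-x^*\|^2+a_k\|\nu^{k+1}-\lambda^*\|^2\le a_kD^2+(k+1)\delta.$$

All three terms on the left are nonnegative, and $a_k\le4L/(k+2)^2$ by (4). The first term gives (12), and the second gives (15). The third gives $\|\nu^{k+1}-\lambda^*\|\le D+\sqrt{(k+1)\delta/a_k}$. Hence, by (9),

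$$\big\|[A\bar x^k-b]_+\big\|\le2a_k\|\nu^{k+1}-\lambda^0\|\le4a_kD+2\sqrt{a_k(k+1)\delta}\le e_k,$$

which is (13). The upper bound in (14) follows from (11) and $d(\lambda^{k+1})\le g^*$. For the lower bound, (3) and (13) give $g(\bar x^k)-g^*\ge-\langle\lambda^*,A\bar x^k-b\rangle\ge-\|\lambda^*\|e_k$. □

We next apply the theorem with the parameters chosen in [1, (27)].

**Corollary 3.1** *Let Assumption 1 hold, $\lambda^0=0$ and $\epsilon>0$. Suppose that $K:=2D\sqrt{L/\epsilon}>1$ and $\delta\le\epsilon/K$. Then, at $k=\lceil K\rceil-2$,*

$$0\le g^*-d(\lambda^{k+1})\le2\epsilon,\qquad\big\|[A\bar x^k-b]_+\big\|\le\frac{6\epsilon}D,\qquad-6\epsilon\le g(\bar x^k)-g^*\le\epsilon.$$

*Proof* Substitute $k+1\le K\le k+2$ and $4LD^2/K^2=\epsilon$ into (12)–(14). □

*Remark 3.1* (i) The extrapolated multiplier $\mu^k$ may have negative coordinates. The proof makes no assumption on its sign.

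(ii) Equality constraints are covered by omitting the projection, and the sign condition on the multipliers, in the corresponding rows. In those rows (6) and (9) are equalities, so the proof is unchanged, and (13) holds with their full residuals in place of their positive parts.

### 3.3 Comparison with the Earlier Estimates

Theorem 3.1 applies to the same iterates as [1], for every $\lambda^0\ge0$, $k\ge0$ and $\delta\ge0$. The terms of order $(k+2)^{-2}$ in the upper bounds (12)–(14) are identical to those in [1]. The error terms compare as follows.

| Quantity | Result in [1] | Error term in [1] | Error term here |
|---|---|---|---|
| Dual suboptimality | Theorem 3.1 | $\frac43(k+2)\delta$ | $(k+1)\delta$ |
| Constraint violation | Theorem 3.2 | $\frac8{\sqrt3}\sqrt{L\delta/(k+2)}$ | $4\sqrt{L\delta/(k+2)}$ |
| Primal suboptimality | Theorem 3.3 | $2(k+2)\delta$ | $(k+1)\delta$ |

The Euclidean norm dominates the maximum norm used in [1], and $\|\lambda^*\|\le D+\|\lambda^0\|$. Thus all three theorems and Corollary 3.1 of [1] follow. Theorem 3.5 of [1], on the cost of one particular inner solver, is a separate result that we neither use nor reprove.

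The saving in the proof can be located precisely. The analysis in [1] rests on its Lemmas 3.1 and 3.2, whose proofs are referred to [7] and [8]. The second lemma is an inequality for every test multiplier $\lambda\ge0$, and the sum of our inequalities (10) is equivalent to its single case $\lambda=0$. That case has the direct proof given above. Together with the residual sum (9), which [1] needs in any case, it implies all the estimates.

Three statements in [1] need care.

(i) In the constraint bound, $\delta$ must be read under the square root, as it is in the last line of the proof of [1, Theorem 3.2]. To see this, minimize $x^2/2$ over $X=[-1,1]$ subject to $x\le0$. Here $L=1$ and $x^*=\lambda^*=0$. With $\lambda^0=0$ and $0<\delta\le1$, Step 1 permits $\bar x^0=\tilde x^0=\sqrt\delta$. The violation is then $\sqrt\delta$, which is not $\mathcal O(\delta)$.

(ii) The distance bound in [1, Theorem 3.4] is false as stated. In the same example its right-hand side is zero, whereas $\|\bar x^0-x^*\|^2=\delta$. Its derivation drops a term $4(k+2)\delta/\sigma$. With that term restored, the bound follows from (15), because $D^2\le\|\lambda^0\|^2+2\|\lambda^*\|D$.

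(iii) The $\epsilon$-estimates following [1, (27)] are asserted for all $k\ge K-2$. The upper bounds on dual and primal suboptimality, both there and here, contain terms that grow with $k$, so they do not justify this range. Corollary 3.1 is therefore stated at the stopping index. Its constraint bound and its lower bound on the cost remain valid for all later $k$, since $e_k$ is decreasing.

## 4 Conclusions

For separable strongly convex problems with linear coupled constraints and a Lagrange multiplier, we have derived the main convergence estimates for Algorithm IDFGP from a midpoint comparison, two telescoping sums and a completed square. The argument needs neither smoothness of the dual function nor a convergence theorem for inexact oracles. It allows nondifferentiable objectives, reduces the error constants of [1], and gives a correct bound on the distance to the minimizer.
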